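# A Note on Polynomial Kernel Support Vector Machines in High Dimension

Claude

*Autonomous unpublished manuscript*

We determine how many samples a support vector machine with a polynomial kernel needs on the simplex of $\mathbb R^n$ when $n$ is large and the two classes are a distance $\gamma$ apart. For noiseless labels the number has exact order $n^r$, where $r=\lfloor 1/(2\gamma^2)\rfloor+1$, and no algorithm does better. When labels are flipped at a fixed positive rate, the best algorithm still needs only order $n^r$. The support vector machine, with the best choice of degree and regularization parameter, then needs exact order $n^s$, where $s=\lfloor 2/\gamma^2\rfloor$, provided that $2/\gamma^2$ is not an integer. For small $\gamma$, any amount of label noise thus multiplies its exponent by about four.

## 1 Introduction

Support vector machines (SVMs) with polynomial kernels go back to Boser, Guyon, and Vapnik (1992). Their learning rates have been studied by Zhou and Jetter (2006); Tong, Chen, and Peng (2008); Tong (2016); and, without regularization, Zeng, Wu, Lin, and Zhou (2019). These works keep the input dimension fixed. In this note we let it grow and find the exact power of the dimension that governs the sample size.

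Write $|\mathbf x|=\sum_i x_i$ and let $\|\cdot\|$ be the Euclidean norm. The input space is the simplex

$$X=\{\mathbf x\in\mathbb R^n: x_i\ge0,\ |\mathbf x|\le1\},$$

and $Y=\{-1,1\}$. For a probability measure $\rho$ on $X\times Y$ with marginal $\rho_X$, the misclassification error of a classifier $g$ is $\mathcal R(g)=\mathrm{Prob}\{g(\mathbf x)\ne y\}$. Its minimizer is Bayes' rule $f_c$. With the hinge loss $V(t)=\max\{1-t,0\}$ and independent samples $\mathbf z=\{(\mathbf x_i,y_i)\}_{i=1}^m$ from $\rho$, put

$$\mathcal E(f)=\int V(yf(\mathbf x))\,d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^mV(y_if(\mathbf x_i)).$$

The reproducing kernel Hilbert space $\mathcal H_{K_d}$ of $K_d(\mathbf x,\mathbf x')=(1+\mathbf x\cdot\mathbf x')^d$ consists of the polynomials of degree at most $d$. We study the classifier $\mathrm{sgn}(f_{\mathbf z,\lambda,d})$, where $\mathrm{sgn}(0)=1$, $\lambda>0$, and

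$$f_{\mathbf z,\lambda,d}=\arg\min_{f\in\mathcal H_{K_d}}\{\mathcal E_{\mathbf z}(f)+\lambda\|f\|_{K_d}^2\}.\tag{1.1}$$

Tong (2016) analyzed scheme 1.1 by approximating $f_c$ with its Bernstein polynomial. Because he used a concentration inequality in Hilbert space, his pointwise error bound does not involve $n$. For classes a distance $\gamma$ apart it is $4e^{-d\gamma^2/20}$. Since $\mathcal H_{K_d}$ has dimension of order $n^d$, this leads to a sample size $n^{O(\gamma^{-2}\log(1/\varepsilon))}$ for accuracy $\varepsilon$. On the Euclidean ball, by contrast, the same problem needs exponentially many samples when $\gamma<\sqrt2$. One is led to ask for the true power of $n$ on the simplex, and whether the SVM attains it.

We show that the best possible power is $\lfloor1/(2\gamma^2)\rfloor+1$, with or without label noise, and that the SVM attains it when there is no noise (theorem 1). With noise, the power for the SVM is $\lfloor2/\gamma^2\rfloor$ whenever $2/\gamma^2$ is not an integer (theorem 2). The lower bound holds for every degree and every regularization parameter. Both powers count the variables that must occur together in a monomial. Without noise a polynomial only has to separate the classes. With noise it has to be nearly constant on each of them, and this takes more variables per monomial.

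Several earlier results are close to ours. That the metric entropy of $X$ at scale $\gamma$ has order $\gamma^{-2}\log n$ is classical (Schütt, 1984; see Carl, 1985, for Maurey's sampling argument). The minimax part of theorem 1 is an elementary refinement of this fact, and our main contribution concerns the SVM. Kernel regression with sample sizes polynomial in the dimension is studied by Ghorbani, Mei, Misiakiewicz, and Montanari (2021); Donhauser, Wu, and Yang (2021); and Lu, Zhang, Li, Xu, and Lin (2023). They consider spherical or similarly concentrated inputs, for which the sample size limits the degree that can be learned. Here the marginal is arbitrary, and the degree used exceeds the exponent.

Long and Servedio (2010) showed that random label noise can defeat convex loss minimization over a fixed linear class. Daniely, Linial, and Shalev-Shwartz (2014) bounded from below the approximation ratio of general kernel methods for agnostic learning of halfspaces. From these works we take the idea that noisy labels constrain the values of a minimizer, which in turn forces a wrong sign elsewhere. In fixed dimension, on the other hand, the known rates for gaussian SVMs survive label noise (Cannings, Fan, & Samworth, 2020). We know of no earlier determination of the exponent for scheme 1.1.

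## 2 Definitions and Preliminaries

For $T\subset\{1,\dots,n\}$, let $\mathbf u_T$ be the vector obtained from $\mathbf u$ by setting the coordinates outside $T$ to zero. We write $\mathrm{supp}\,\mathbf u$ for the set of nonzero coordinates, $\mathbf e_i$ for the unit vectors, and $\#T$ for cardinality. For $\mathbf k\in\mathbb N_0^n$ with $|\mathbf k|\le d$, put $\mathbf x^{\mathbf k}=\prod_i x_i^{k_i}$ and $\binom d{\mathbf k}=\frac{d!}{k_1!\cdots k_n!(d-|\mathbf k|)!}$.

**Definition 1.** *Let $0<\gamma\le\sqrt2$ and $0\le p<1/2$. We write $\rho\in\mathcal P(n,\gamma,p)$ if there are closed, possibly empty, sets $A_1,A_{-1}\subset X$ such that $\rho_X(A_1\cup A_{-1})=1$,*

$$\|\mathbf x-\mathbf x'\|\ge\gamma\quad\text{for all }\mathbf x\in A_1,\ \mathbf x'\in A_{-1},$$

*and $\rho(y=\sigma|\mathbf x)=1-p$ for $\mathbf x\in A_\sigma$, $\sigma=\pm1$.*

If each remaining point of $X$ is assigned to the nearer class, these distributions satisfy the Tsybakov and geometric noise conditions of Tong (2016) with all finite exponents, and with constants independent of $n$. We have $f_c=\sigma$ on $A_\sigma$ and $\mathcal E(f_c)=2p$. Moreover,

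$$\mathcal R(\mathrm{sgn}(f))-\mathcal R(f_c)=(1-2p)\,\rho_X\{\mathrm{sgn}(f)\ne f_c\}\le\mathcal E(f)-2p,\tag{2.1}$$

where the inequality is the comparison theorem of Zhang (2004).

For given $n,m,\gamma,p$, the worst-case error of the SVM is

$$W(d,\lambda)=\sup_{\rho\in\mathcal P(n,\gamma,p)}\mathbb E\big[\mathcal R(\mathrm{sgn}(f_{\mathbf z,\lambda,d}))-\mathcal R(f_c)\big].$$

The infimum of the same quantity over all learning algorithms is denoted by $W^*$.

**Definition 2.** *A function on $X$ has order at most $j$ if it is a finite sum of functions, each depending on at most $j$ coordinates.*

The multinomial expansion of $K_d$ gives

$$\Big\|\sum_{|\mathbf k|\le d}a_{\mathbf k}\mathbf x^{\mathbf k}\Big\|_{K_d}^2=\sum_{|\mathbf k|\le d}a_{\mathbf k}^2\Big/\binom d{\mathbf k}.\tag{2.2}$$

Let $f_U$ be the sum of the terms of $f$ with $\mathrm{supp}\,\mathbf k=U$. Then $f=\sum_Uf_U$ is an orthogonal decomposition. The reproducing property and comparison with $f=0$ in equation 1.1 give, respectively,

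$$|f(\mathbf x)|\le(1+\|\mathbf x\|^2)^{d/2}\|f\|_{K_d},\qquad \|f_{\mathbf z,\lambda,d}\|_{K_d}^2\le1/\lambda.\tag{2.3}$$

The following polynomials will be used in section 5.

**Lemma 1.** *Let $\mathbf u\in X$, $U=\mathrm{supp}\,\mathbf u$, and $\#U\le d$. There is $\phi_{\mathbf u}\in\mathcal H_{K_d}$, all of whose monomials have support $U$, such that $\phi_{\mathbf u}(\mathbf x)=1$ whenever $\mathbf x_U=\mathbf u$, and*

$$\|\phi_{\mathbf u}\|_{K_d}^2\le(1+\|\mathbf u\|^2)^{-d}\prod_{i\in U}\frac2{u_i^2}.$$

**Proof.** Take

$$\phi_{\mathbf u}(\mathbf x)=\Big(\frac{1+\mathbf u\cdot\mathbf x}{1+\|\mathbf u\|^2}\Big)^{d-\#U}\prod_{i\in U}\frac{x_i}{u_i}.$$

Since $K_{a+b}=K_aK_b$, the product theorem of Aronszajn (1950) gives $\|fg\|_{K_{a+b}}\le\|f\|_{K_a}\|g\|_{K_b}$. The first factor has squared $K_{d-\#U}$ norm $(1+\|\mathbf u\|^2)^{\#U-d}$. The bound follows from $\|x_i\|_{K_1}=1$ and $1+\|\mathbf u\|^2\le2$. ∎

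**Definition 3.** *For $\mathbf x\in X$, let $\hat{\mathbf x}$ be the random point equal to $\mathbf k/d$ with probability $\binom d{\mathbf k}\mathbf x^{\mathbf k}(1-|\mathbf x|)^{d-|\mathbf k|}$. The Bernstein polynomial of $F:X\to\mathbb R$ is $B_d(F)(\mathbf x)=\mathbb EF(\hat{\mathbf x})$.*

We have

$$\mathbb E\|\hat{\mathbf x}-\mathbf x\|^2\le\frac1d,\qquad \mathrm{Prob}\{\|\hat{\mathbf x}-\mathbf x\|\ge\eta\}\le2e^{-d\eta^2/4}\quad(0<\eta\le1).\tag{2.4}$$

The first bound is a sum of binomial variances. The second follows from Tong (2016, lemma 2).

## 3 Approximation Error

In this section we construct the polynomials with which the SVM will be compared. We begin by showing that the power of $n$ in the norm of $B_d(F)$ is controlled by the order of $F$, whatever the degree.

**Proposition 1.** *If $F$ has order at most $j$ and $|F|\le M$ on $X$, then*

$$\|B_d(F)\|_{K_d}^2\le M^2(1+4j)^dn^j.$$

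**Proof.** Let $\Delta_i$ be the forward difference with step $\mathbf e_i/d$. Then

$$B_d(F)(\mathbf x)=\Big(I+\sum_ix_i\Delta_i\Big)^dF(\mathbf 0)=\sum_{|\mathbf k|\le d}\binom d{\mathbf k}\Delta^{\mathbf k}F(\mathbf 0)\,\mathbf x^{\mathbf k}.$$

Here $|\Delta^{\mathbf k}F(\mathbf 0)|\le2^{|\mathbf k|}M$, and $\Delta^{\mathbf k}F(\mathbf 0)=0$ if $\mathbf k$ has more than $j$ nonzero entries. By equation 2.2,

$$\|B_d(F)\|_{K_d}^2\le M^2\sum_{i_1,\dots,i_j=1}^n\ \sum_{\mathrm{supp}\,\mathbf k\subset\{i_1,\dots,i_j\}}\binom d{\mathbf k}4^{|\mathbf k|}\le M^2n^j(1+4j)^d.\qquad∎$$

The Bernstein polynomial samples coordinates with replacement. To reach the exact exponent, we follow it by sampling without replacement.

Fix $r\ge1$ and $\mathbf u\in X$. Start with $T_0=\emptyset$ and write $R_j=1-|\mathbf u_{T_j}|$. At step $j$, choose each index $i_j=i\in\{1,\dots,n\}\setminus T_{j-1}$ with probability $u_i/R_{j-1}$, where $0/0=0$, and put $T_j=T_{j-1}\cup\{i\}$. With the remaining probability, put $i_j=0$ and $T_j=T_{j-1}$. After $r$ steps, set $S(\mathbf u)=\mathbf u_{T_r}$.

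**Lemma 2.** *For every $g:X\to\mathbb R$, the function $\mathbf u\mapsto\mathbb Eg(S(\mathbf u))$ has order at most $r$. Moreover,*

$$\mathbb E\|\mathbf u-S(\mathbf u)\|^2\le\frac1{4r}.\tag{3.1}$$

**Proof.** Let $G_j(T,\mathbf u)$ be the expected final value of $g$ when the current set is $T$ and $j$ steps remain. Then $G_0(T,\mathbf u)=g(\mathbf u_T)$ and

$$G_j(T,\mathbf u)=G_{j-1}(T,\mathbf u)+\sum_{i\notin T}\frac{u_i}{1-|\mathbf u_T|}\big[G_{j-1}(T\cup\{i\},\mathbf u)-G_{j-1}(T,\mathbf u)\big].$$

By induction, $G_j(T,\cdot)$ is a sum of functions each depending on the coordinates in $T$ and at most $j$ others. Taking $T=\emptyset$ and $j=r$ proves the first assertion.

For the second, run the procedure for $r+1$ steps. Let $v_j=R_{j-1}-R_j$, so that $v_j=u_{i_j}$ if $i_j\ne0$ and $v_j=0$ otherwise. Conditioning on the first $r$ steps gives

$$\mathbb E\|\mathbf u-S(\mathbf u)\|^2=\mathbb E[R_rv_{r+1}].$$

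Put $u_0=1-|\mathbf u|$. Call $(i_1,\dots,i_{r+1})$ admissible if its nonzero entries are distinct and every $u_{i_j}$ is positive. Such a sequence has probability $\prod_{j=1}^{r+1}u_{i_j}/R_{j-1}$. Any other sequence of positive probability has $R_r=0$. Hence

$$\mathbb E[R_rv_j]=\sum_{\text{admissible}}\frac{u_{i_1}\cdots u_{i_{r+1}}}{R_0\cdots R_{r-1}}\,v_j.$$

For $1\le j\le r$, exchanging $i_j$ and $i_{j+1}$ preserves admissibility. Among $R_0,\dots,R_r$ it changes only $R_j$, which is smaller when the larger of $v_j,v_{j+1}$ comes first. That arrangement therefore has at least as much weight in the sum, and so $\mathbb E[R_rv_j]\ge\mathbb E[R_rv_{j+1}]$. Consequently,

$$r\,\mathbb E[R_rv_{r+1}]\le\mathbb E[R_r(v_1+\dots+v_r)]=\mathbb E[R_r(1-R_r)]\le\tfrac14.\qquad∎$$

The same bound $1/(4r)$ is known for keeping the $r$ largest coordinates (Foucart & Rauhut, 2013, theorem 2.5). The advantage of the random choice is that it produces functions of order $r$. We now use it to separate the classes.

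**Proposition 2.** *Let $r,d\in\mathbb N$ satisfy $\gamma-2/\sqrt d>1/\sqrt{2r}$, and put $\omega=(\gamma-2/\sqrt d)^2-1/(2r)$. For any $A_1,A_{-1}$ as in definition 1, there is $f_0\in\mathcal H_{K_d}$ such that $\sigma f_0\ge1$ on $A_\sigma$ for $\sigma=\pm1$, and*

$$\|f_0\|_{K_d}^2\le16\,\omega^{-2}(1+4r)^dn^r.$$

**Proof.** If one class is empty, take a constant. Otherwise let $Q_{\mathbf x}$ be the law of $S(\hat{\mathbf x})$, a probability vector on the finite grid $\{\mathbf k/d:|\mathbf k|\le d\}$. We claim that the convex hulls of $\{Q_{\mathbf x}:\mathbf x\in A_1\}$ and $\{Q_{\mathbf x}:\mathbf x\in A_{-1}\}$ are at $\ell^1$ distance at least $\omega$.

Take one element of each hull, and let $\delta$ be their $\ell^1$ distance. They are the laws of $S=S(\hat{\mathbf x})$ and $S'=S(\hat{\mathbf x}')$ for some finitely valued random points $\mathbf x\in A_1$ and $\mathbf x'\in A_{-1}$. Couple the triples $(\mathbf x,\hat{\mathbf x},S)$ and $(\mathbf x',\hat{\mathbf x}',S')$ so that $\mathrm{Prob}\{S\ne S'\}=\delta/2$. The vectors $\hat{\mathbf x}-S$ and $\hat{\mathbf x}'-S'$ have nonnegative entries, and $X$ has diameter at most $\sqrt2$. Thus

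$$\|\hat{\mathbf x}-\hat{\mathbf x}'\|^2\le\|\hat{\mathbf x}-S\|^2+\|\hat{\mathbf x}'-S'\|^2+2\cdot\mathbf 1_{\{S\ne S'\}}.$$

Minkowski's inequality and equations 2.4 and 3.1 give

$$\gamma\le(\mathbb E\|\mathbf x-\mathbf x'\|^2)^{1/2}\le\frac2{\sqrt d}+\Big(\frac1{2r}+\delta\Big)^{1/2}.$$

So $\delta\ge\omega$, as claimed.

By the separation theorem for convex sets, there are a function $g$ on the grid with $|g|\le1$ and a number $b\in[-1,1]$ such that

$$\sigma\big(\mathbb Eg(S(\hat{\mathbf x}))-b\big)\ge\omega/2,\qquad\mathbf x\in A_\sigma.$$

Extend $g$ by zero to $X$, and put $F(\mathbf u)=2(\mathbb Eg(S(\mathbf u))-b)/\omega$. Then $|F|\le4/\omega$, and $F$ has order at most $r$ by lemma 2. By proposition 1, $f_0=B_d(F)$ has the required properties. ∎

When $p>0$, the hinge loss also penalizes values of $\sigma f_0$ above 1. We then need a polynomial that is close to $f_c$.

**Proposition 3.** *Let $s\in\mathbb N$ satisfy $s+1>2/\gamma^2$, and put $\eta=\frac12\big(\gamma-\sqrt{2/(s+1)}\big)$. For every $\rho\in\mathcal P(n,\gamma,p)$ and $d\in\mathbb N$, there is $f_0\in\mathcal H_{K_d}$ with*

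$$\mathcal E(f_0)\le2p+4e^{-d\eta^2/4},\qquad\|f_0\|_{K_d}^2\le(1+4s)^dn^s.$$

**Proof.** Let $\mathbf u^\sharp$ be obtained from $\mathbf u\in X$ by keeping only the coordinates greater than $1/(s+1)$. There are at most $s$ of them, and $\|\mathbf u-\mathbf u^\sharp\|^2\le1/(s+1)$. For any function $g$, inclusion and exclusion gives

$$g(\mathbf u^\sharp)=\sum_{T}\sum_{U\subset T}(-1)^{\#T-\#U}g\big((\mathbf u^\sharp)_U\big).$$

The inner sum depends only on $\mathbf u_T$ and vanishes unless $T\subset\mathrm{supp}\,\mathbf u^\sharp$. In particular it vanishes when $\#T>s$. So every function of $\mathbf u^\sharp$ has order at most $s$.

If $\mathbf u^\sharp=\mathbf v^\sharp$, then $\|\mathbf u-\mathbf v\|^2\le2/(s+1)=(\gamma-2\eta)^2$, because the two remainders have nonnegative entries. The open $\eta$-neighborhoods of $A_1$ and $A_{-1}$ in $X$ therefore have disjoint images under $\mathbf u\mapsto\mathbf u^\sharp$. Hence there is $F:X\to\{-1,1\}$, of order at most $s$, that equals $\sigma$ on the neighborhood of $A_\sigma$.

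Put $f_0=B_d(F)$. By equation 2.4, $|f_0-f_c|\le4e^{-d\eta^2/4}$ on $A_1\cup A_{-1}$. The first bound follows because $V$ is 1-Lipschitz, and the second is proposition 1. ∎

## 4 Sample Error

An estimate based on the dimension of $\mathcal H_{K_d}$ would bring back the factor $n^d$. We use instead a leave-one-out bound of the type given by Zhang (2003), and include its short proof.

**Proposition 4.** *Suppose that $K_d(\mathbf x,\mathbf x)\le\kappa^2$ for $\rho_X$-almost every $\mathbf x$. Let $D=\inf_{f\in\mathcal H_{K_d}}\{\mathcal E(f)+\lambda\|f\|_{K_d}^2\}$. Then*

$$\mathbb E\,\mathcal E(f_{\mathbf z,\lambda,d})\le\Big(1+\frac{\kappa^2}{\lambda m}\Big)D\le D+\frac{\kappa^2}{\lambda m}.$$

**Proof.** Draw $m+1$ samples, and let $f$ minimize

$$J(f)=\sum_{i=1}^{m+1}V(y_if(\mathbf x_i))+\lambda m\|f\|_{K_d}^2.$$

Let $f_i$ be the minimizer when the $i$th term is omitted. It is the solution of equation 1.1 for the other $m$ samples.

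Optimality gives $2\lambda mf=\sum_ia_iy_iK_d(\mathbf x_i,\cdot)$ with $-a_i\in\partial V(y_if(\mathbf x_i))$. In particular $a_i\ge0$ and $a_i(1-y_if(\mathbf x_i))=V(y_if(\mathbf x_i))$. Taking the inner product with $f$, we obtain

$$\sum_ia_i=\sum_iV(y_if(\mathbf x_i))+2\lambda m\|f\|_{K_d}^2\le2J(f).$$

The objective without the $i$th term is $2\lambda m$-strongly convex and has the subgradient $a_iy_iK_d(\mathbf x_i,\cdot)$ at $f$. So $\|f-f_i\|_{K_d}\le a_i\kappa/(2\lambda m)$, and

$$\sum_iV(y_if_i(\mathbf x_i))\le\sum_iV(y_if(\mathbf x_i))+\frac{\kappa^2}{2\lambda m}\sum_ia_i\le\Big(1+\frac{\kappa^2}{\lambda m}\Big)J(f).$$

The left side has expectation $(m+1)\mathbb E\,\mathcal E(f_{\mathbf z,\lambda,d})$, while $\mathbb EJ(f)\le(m+1)D$. This proves the first inequality. The second follows from $D\le\mathcal E(0)=1$. ∎

## 5 Lower Bounds for Noisy Labels

In this section we show that the order in proposition 3 is forced on the SVM. Throughout, $0<p<1/2$, and $s$ is an integer with $2\le s<2/\gamma^2$. In particular $\gamma<1$. All constants are positive and, unless stated otherwise, depend only on $\gamma$, $p$, and $s$.

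Put $p'=\min\{p,1-2p\}$. Checking the three linear pieces shows that for $a\ge b\ge0$,

$$aV(t)+bV(-t)-2b\ge\min\{b,a-b\}\,|t-1|,\qquad t\in\mathbb R,\tag{5.1}$$

with equality at $t=1$. Hence, for $\rho\in\mathcal P(n,\gamma,p)$,

$$\mathcal E(f)-2p\ge p'\int|f-f_c|\,d\rho_X.\tag{5.2}$$

The main construction rests on the fact that a function of $s$ variables having order $s-1$ is determined at the origin by its values on a thin shell. Fix $\ell\in\mathbb N$ with $2\ell/(s(\ell+1))\ge\gamma^2$, and put

$$\Gamma=\{\nu\in\mathbb N_0^s:s\ell\le|\nu|<s(\ell+1)\},\qquad\nu^*=(\ell,\dots,\ell).$$

**Lemma 3.** *There are numbers $c_\nu$, $\nu\in\Gamma$, with $c_{\nu^*}=1$ and $\sum_\nu c_\nu=1$, such that*

$$G(\mathbf 0)=\sum_{\nu\in\Gamma}c_\nu G(\nu)$$

*for every function $G$ that is independent of at least one of its $s$ variables.*

**Proof.** Define $c_\nu$ by the identity of formal power series

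$$\sum_\nu c_\nu\mathbf t^\nu=\prod_{j=1}^s(1-t_j)\sum_{|\nu|\ge s\ell}\mathbf t^\nu=1-\prod_{j=1}^s(1-t_j)\sum_{|\nu|<s\ell}\mathbf t^\nu.$$

The middle expression shows that $c_\nu=0$ for $|\nu|<s\ell$ and $c_\nu=1$ for $|\nu|=s\ell$. The last is a polynomial of degree less than $s(\ell+1)$, and it equals 1 when any $t_j=1$. Thus the sum of $c_\nu$ over $\nu_j$, with the other entries fixed, is 1 if those entries all vanish and 0 otherwise. The assertions follow. ∎

**Proposition 5.** *There are constants $\lambda_1,d_1,\varepsilon_1$ such that $W(d,\lambda)\ge\varepsilon_1$ whenever $m\le n^s$, $d\ge d_1$, and $1.7^d/m\le\lambda\le\lambda_1$.*

**Proof.** We take $\lambda_1\le1$ and $d_1\ge s$. Put

$$C_1=\sum_\nu|c_\nu|,\qquad w=\frac{p'}{64C_1\#\Gamma},\qquad\kappa^2=\Big(1+\frac1s\Big)^d,\qquad N=\Big\lceil\Big(\frac{64C_1^2\kappa^2}\lambda\Big)^{1/s}\Big\rceil.$$

Then

$$\frac{\kappa^2}{\lambda m}\le\Big(\frac{1.5}{1.7}\Big)^d,\qquad N\le2\Big(\frac{64C_1^2\kappa^2}\lambda\Big)^{1/s}.\tag{5.3}$$

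Since $m\le n^s$, we can choose $d_1$ so that $\kappa^2/(\lambda m)\le w$ and $2s^2(\ell+1)N\le n$.

We first define the distribution. Label distinct coordinates of $\mathbb R^n$ by the quadruples $(\sigma,j,a,i)$ with $\sigma=\pm1$, $1\le j\le s$, $0\le a<s(\ell+1)$, and $1\le i\le N$. For $I\in\{1,\dots,N\}^s$ and $|\nu|<s(\ell+1)$, put

$$\mathbf x^{\sigma,I}(\nu)=\frac1s\sum_{j=1}^s\sqrt{\frac{\nu_j}{\ell+1}}\;\mathbf e_{(\sigma,j,\nu_j,I_j)}.$$

This point has squared norm $|\nu|/(s^2(\ell+1))<1/s$. So it lies in $X$ by the Cauchy-Schwarz inequality, and $K_d(\mathbf x,\mathbf x)\le\kappa^2$ there.

Let $A_\sigma$ consist of the points $\mathbf x^{\sigma,I}(\nu)$ with $\nu\in\Gamma$. Their squared norms are at least $\gamma^2/2$. Points of opposite classes are orthogonal, so the classes are at least $\gamma$ apart. To define $\rho_X$, choose $I$ uniformly. Independently, choose $(\sigma,\nu)=(-1,\nu^*)$ with probability $w$, and each other pair in $\{\pm1\}\times\Gamma$ with equal probability, which is at least $1/(4\#\Gamma)$. This determines $\rho\in\mathcal P(n,\gamma,p)$.

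Next we construct a polynomial of small norm that agrees with $f_c$ except at the rare pair $(-1,\nu^*)$. Let $\mathcal U$ be the set of nonzero vectors obtained from the points $\mathbf x^{-1,I}(\nu)$, $\nu\in\Gamma$, by keeping some of the terms with $\nu_j>\ell$ and deleting all other terms. Put

$$f_0=1+2\sum_{\mathbf u\in\mathcal U}(-1)^{\#\mathrm{supp}\,\mathbf u}\phi_{\mathbf u}.$$

The label of a coordinate determines its only possible nonzero value. So different $\mathbf u\in\mathcal U$ have different supports, and for $\mathbf x\in A_1\cup A_{-1}$ the value $\phi_{\mathbf u}(\mathbf x)$ is 1 if $\mathrm{supp}\,\mathbf u\subset\mathrm{supp}\,\mathbf x$ and 0 otherwise. Hence $f_0=1$ on $A_1$. With $H=\{j:\nu_j>\ell\}$,

$$f_0(\mathbf x^{-1,I}(\nu))=1+2\sum_{\emptyset\ne T\subset H}(-1)^{\#T}.$$

This is $-1$ unless $H$ is empty. For $\nu\in\Gamma$ that happens only at $\nu^*$, where the value is 1. Therefore $\mathcal E(f_0)\le2p+2w$.

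Because $|\nu|<s(\ell+1)$, each $\mathbf u\in\mathcal U$ has $t\le s-1$ nonzero coordinates, and each of them is at least $1/s$. By lemma 1 and Bernoulli's inequality $(1+1/s)^{t/s}\le1+t/s^2$,

$$\|\phi_{\mathbf u}\|_{K_d}^2\le(2s^2)^t(1+t/s^2)^{-d}\le(2s^2\kappa^{-2/s})^t.$$

There are at most $(s^2(\ell+1)N)^t$ such vectors. Orthogonality and equation 5.3 give

$$\lambda\|f_0\|_{K_d}^2\le\lambda+4\lambda\sum_{t=1}^{s-1}\big(2s^4(\ell+1)N\kappa^{-2/s}\big)^t\le C_2\lambda^{1/s},$$

where $C_2$ does not depend on $d$. Choose $\lambda_1$ so that $C_2\lambda_1^{1/s}\le w$, and write $f=f_{\mathbf z,\lambda,d}$. Proposition 4 and equation 5.2 yield

$$\mathbb E\int|f-f_c|\,d\rho_X\le\frac{4w}{p'}.\tag{5.4}$$

It remains to show that this forces the wrong sign at the rare pair. Put

$$\Lambda^{\sigma,I}=f(\mathbf 0)-\sum_{\nu\in\Gamma}c_\nu f(\mathbf x^{\sigma,I}(\nu)),$$

and decompose $f=\sum_Uf_U$. If $\#U<s$, some $j$ is not the second entry of any label in $U$. Then $f_U(\mathbf x^{\sigma,I}(\nu))$ is independent of $\nu_j$, and by lemma 3, $f_U$ contributes nothing to $\Lambda^{\sigma,I}$.

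If $\#U\ge s$, then $f_U(\mathbf 0)=0$. Also $f_U(\mathbf x^{\sigma,I}(\nu))=0$ unless all $\nu_j$ are positive and $U$ is the support of that point. For such a $\nu$, the $N^s$ values of $I$ give different supports. By equation 2.3, orthogonality, and the Cauchy-Schwarz inequality, the average over $I$ satisfies

$$\mathbb E_I|\Lambda^{\sigma,I}|\le C_1\kappa\|f\|_{K_d}N^{-s/2}\le\tfrac18.\tag{5.5}$$

Since $c_{\nu^*}=1$ and $\sum_\nu c_\nu=1$,

$$f(\mathbf x^{-1,I}(\nu^*))-1=\Lambda^{1,I}-\Lambda^{-1,I}+\sum_{\nu}c_\nu\big[f(\mathbf x^{1,I}(\nu))-1\big]-\sum_{\nu\ne\nu^*}c_\nu\big[f(\mathbf x^{-1,I}(\nu))+1\big].$$

Every pair $(\sigma,\nu)$ in the two sums has probability at least $1/(4\#\Gamma)$. Averaging over $I$ and $\mathbf z$, we get from equations 5.4 and 5.5

$$\mathbb E\big|f(\mathbf x^{-1,I}(\nu^*))-1\big|\le\frac14+4C_1\#\Gamma\cdot\frac{4w}{p'}=\frac12.$$

By Markov's inequality, $f(\mathbf x^{-1,I}(\nu^*))>0$ with probability at least $1/2$. By equation 2.1, we may take $\varepsilon_1=(1-2p)w/2$. ∎

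Three simpler constructions cover the remaining parameters. When $\lambda$ is smaller, the SVM memorizes wrong labels.

**Proposition 6.** *There are constants $d_2,n_2,\varepsilon_2$ such that $W(d,\lambda)\ge\varepsilon_2$ whenever $n\ge n_2$, $m\le n^s$, $d\ge d_2$, and $\lambda\le1.7^d/m$.*

**Proof.** For large $n$ we can choose $m$ distinct sets $T\subset\{1,\dots,n-1\}$ of size $s+1$. Let $A_{-1}$ be empty, and let $\rho_X$ be uniform on the set $A_1$ of the corresponding points

$$\mathbf u=\frac9{10}\mathbf e_n+\frac1{10(s+1)}\sum_{i\in T}\mathbf e_i.$$

Let $b_{\mathbf u}\in\{-1,1\}$ be a majority label among the samples at $\mathbf u$, with ties broken arbitrarily. For $d\ge s+2$, put $f_0=\sum_{\mathbf u}b_{\mathbf u}\phi_{\mathbf u}$. Then $f_0(\mathbf u)=b_{\mathbf u}$, so by equation 5.1, $f_0$ minimizes the empirical hinge loss at each point separately. By lemma 1 and orthogonality, there is a constant $C_3$ such that

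$$\lambda\|f_0\|_{K_d}^2\le C_3\lambda m\,1.81^{-d}\le C_3(1.7/1.81)^d\le p/6$$

once $d_2$ is large enough.

Consider the points that are sampled exactly once, with label $-1$. Their expected number is $mp(1-1/m)^{m-1}\ge mp/3$. Each one at which $f_{\mathbf z,\lambda,d}\ge0$ contributes at least $1/m$ to $\mathcal E_{\mathbf z}(f_{\mathbf z,\lambda,d})-\mathcal E_{\mathbf z}(f_0)$, and this difference is at most $p/6$. So all but at most $mp/6$ of them are misclassified. We may take $\varepsilon_2=(1-2p)p/6$. ∎

For larger $\lambda$, a shift of the data reduces the problem to a single value of the regularization parameter.

**Proposition 7.** *There are constants $\lambda_0\le\lambda_1$, $d_3$, $m_3$, $\varepsilon_3$ such that $W(d,\lambda)\ge\varepsilon_3$ whenever $n\ge2$, $m\ge m_3$, $d\ge d_3$, and $\lambda_0\le\lambda\le4(1+\gamma^2)^d$.*

**Proof.** Let $\pi$ be a probability vector on $\{1,2,3\}\times Y$, let $G$ be a positive definite $3\times3$ matrix, and let $\mu>0$. Denote by $\mathbf v(\pi,G,\mu)$ the minimizer over $\mathbf v\in\mathbb R^3$ of

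$$\sum_{j,y}\pi_{j,y}V(yv_j)+\mu\,\mathbf v^{\top}G^{-1}\mathbf v.$$

It is unique and locally bounded, hence continuous in $(\pi,G)$. If the samples lie on three points with Gram matrix $G$ and have frequencies $\pi$, then $\mathbf v(\pi,G,\lambda)$ lists the values of $f_{\mathbf z,\lambda,d}$ at those points.

Let $G_\infty=(e^{ij})_{i,j=1}^3$, which is positive definite. Let $\pi^w$ give the three points masses $\frac{1-w}2,\frac{1-w}2,w$, with label 1 having conditional probability $1-p$ at each. Consider $\mathbf v=\mathbf v(\pi^0,G_\infty,\mu)$ as $\mu\to0$. Comparison with $(1,1,1)$ and equation 5.1 show that $v_1,v_2\to1$. Optimality in $v_3$ gives $(G_\infty^{-1}\mathbf v)_3=0$. So $v_j$ has the form $a_1e^j+a_2e^{2j}$, and

$$v_3=(e+e^2)v_2-e^3v_1\longrightarrow e+e^2-e^3<0.$$

Fix $\mu=\lambda_0\le\lambda_1$ for which $v_3<0$. By continuity there is $w>0$ such that $v_3(\pi,G,\lambda_0)<0$ for all $(\pi,G)$ in a neighborhood of $(\pi^w,G_\infty)$.

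Given $d$ and $\lambda$, define $t\ge0$ by $(1+t^2)^d=\lambda/\lambda_0$, and put

$$\mathbf u_j=t\,\mathbf e_1+j\sqrt{(1+t^2)/d}\;\mathbf e_2,\qquad j=1,2,3.$$

We have $t^2\le(4/\lambda_0)^{1/d}(1+\gamma^2)-1$, and the right side tends to $\gamma^2<1$. So these points lie in $X$ for large $d$, uniformly in $\lambda$. Their Gram matrix is $(\lambda/\lambda_0)G_d$, where $G_d=((1+ij/d)^d)_{i,j}\to G_\infty$. The values of the SVM are therefore $\mathbf v(\pi,G_d,\lambda_0)$.

Put the distribution $\pi^w$ on these points, all of which belong to $A_1$. For large $d$ and $m$, the law of large numbers shows that $\mathbf u_3$ is misclassified with probability at least $1/2$. We may take $\varepsilon_3=(1-2p)w/2$. ∎

Finally we treat bounded degrees and very large $\lambda$.

**Proposition 8.** *Let $d^*\in\mathbb N$. There are constants $m_4,\varepsilon_4$, depending also on $d^*$, such that $W(d,\lambda)\ge\varepsilon_4$ whenever $m\ge m_4$ and either $d<d^*$ or $\lambda\ge4(1+\gamma^2)^d$.*

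**Proof.** Fix points $\mathbf u_j=t_j\mathbf e_1$ with $\gamma=t_1<\dots<t_{d^*}\le1$, and write $f=f_{\mathbf z,\lambda,d}$. There is a constant $C_4\ge3$ such that

$$|1-f(\mathbf 0)|\le C_4\sum_j|1-f(\mathbf u_j)|.\tag{5.6}$$

For $d<d^*$ this follows from Lagrange interpolation. For $\lambda\ge4(1+\gamma^2)^d$ it holds because equation 2.3 gives $|f(\mathbf 0)|,|f(\mathbf u_1)|\le1/2$.

Let $A_{-1}=\{\mathbf 0\}$ have mass $w=p'/(8d^*C_4)$, and spread the remaining mass equally over $A_1=\{\mathbf u_1,\dots,\mathbf u_{d^*}\}$. Let $a_j$ and $b_j$ be the sample frequencies of $(\mathbf u_j,1)$ and $(\mathbf u_j,-1)$. For large $m$, with probability at least $1/2$, the frequency of $\mathbf 0$ is at most $2w$ and $\min\{b_j,a_j-b_j\}\ge p'/(4d^*)$ for every $j$.

On this event, put $g_t=f+t(1-f)$ for $0\le t\le1$. Convexity and equations 5.1 and 5.6 give

$$\mathcal E_{\mathbf z}(g_t)-\mathcal E_{\mathbf z}(f)\le t\Big(2w|1-f(\mathbf 0)|-\frac{p'}{4d^*}\sum_j|1-f(\mathbf u_j)|\Big)\le0.$$

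Since $K_d(\mathbf 0,\cdot)=1$, the derivative of $\|g_t\|_{K_d}^2$ at $t=0$ is $2(f(\mathbf 0)-\|f\|_{K_d}^2)$. It must be nonnegative, because $f$ solves equation 1.1. Hence $f(\mathbf 0)\ge0$, and the origin is misclassified. We may take $\varepsilon_4=(1-2p)w/2$. ∎

## 6 Learning Rates

We now combine the estimates. The first theorem gives the best possible rate and shows that the SVM attains it for noiseless labels.

**Theorem 1.** *Let $0<\gamma\le\sqrt2$, $0\le p<1/2$, and $r=\lfloor1/(2\gamma^2)\rfloor+1$. There are constants $c,C>0$, depending only on $\gamma$ and $p$, such that for all $n\ge2r$ and $m\ge1$,*

$$c\min\Big\{1,\frac{n^r}m\Big\}\le W^*\le C\min\Big\{1,\frac{n^r}m\Big\}.\tag{6.1}$$

*If $p=0$ and $d>4(\gamma-1/\sqrt{2r})^{-2}$, then*

$$W(d,1/m)\le C'\min\Big\{1,\frac{n^r}m\Big\},\tag{6.2}$$

*where $C'$ depends only on $\gamma$ and $d$.*

**Proof.** Note that $\gamma^2>1/(2r)$ and that all errors are at most 1. When $p=0$, the polynomial of proposition 2 has $\mathcal E(f_0)=0$. Proposition 4 with $\kappa^2=2^d$ and equation 2.1 give

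$$W(d,1/m)\le16\,\omega^{-2}(1+2^d)(1+4r)^d\,\frac{n^r}m.$$

This proves equation 6.2.

For the upper bound in equation 6.1, fix $h>0$ with $rh^2+1/(2r)<\gamma^2$. Given $\mathbf x\in X$, let $T$ index its $r$ largest coordinates, with ties broken by index. If $t$ is the smallest of these coordinates, then $\|\mathbf x-\mathbf x_T\|^2\le t(1-rt)\le1/(4r)$. Partition $X$ according to $T$ and the integers $\lfloor x_i/h\rfloor$, $i\in T$. There are at most $(1+1/h)^rn^r$ cells. Each has squared diameter at most $rh^2+1/(2r)$, so it meets at most one class.

Classify each cell by majority vote. Choose $\tau>0$ so small that $\beta=1-(1-p)e^{-\tau}-pe^\tau>0$. By the exponential Markov inequality, the vote in a cell of mass $q$ is wrong or tied with probability at most $(1-\beta q)^m$. Since $q(1-\beta q)^m\le1/(\beta m)$, summing over the cells gives the upper bound.

For the lower bound, we find $M\ge2$ points of $X$ with mutual distances at least $\gamma$ and with $M$ at least a constant multiple of $n^r$. If $r=1$, take the unit vectors. Otherwise put $j=r-1$, so that $\gamma^2\le1/(2j)$. Take a maximal family of $2j$-element subsets of $\{1,\dots,n\}$ whose pairwise intersections have at most $j$ elements. Its size is at least

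$$\binom n{2j}\Big/\Big[\binom{2j}r\binom{n-r}{2j-r}\Big]=\binom nr\Big/\binom{2j}r^2.$$

As $T$ runs over the family, the points $\frac1{2j}\sum_{i\in T}\mathbf e_i$ have mutual squared distances at least $1/(2j)$. If the family has only one member, use $\mathbf e_1$ and $\mathbf e_2$ instead.

Give $M-1$ of the points mass $q=\min\{1/M,1/(2m)\}$ each, and give the last point the remaining mass. Assign the points to the two classes independently and uniformly at random. Each of the first $M-1$ points is absent from the sample with probability at least $1/2$, and any algorithm then misclassifies it with conditional probability $1/2$. Thus $W^*\ge(1-2p)(M-1)q/4$, which gives the lower bound. ∎

By equation 6.1, label noise does not change the best possible exponent. The next theorem shows that it changes the exponent of the SVM.

**Theorem 2.** *Let $0<\gamma<\sqrt2$ and $0<p<1/2$. Suppose that $2/\gamma^2$ is not an integer, and put $s=\lfloor2/\gamma^2\rfloor$. There are constants $\theta,\varepsilon_0,n_0>0$, depending only on $\gamma$ and $p$, such that for all $n\ge n_0$,*

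$$\inf_{d\in\mathbb N,\ \lambda>0}W(d,\lambda)\ge\varepsilon_0\qquad\text{if }m\le n^s,\tag{6.3}$$

$$\inf_{d\in\mathbb N,\ \lambda>0}W(d,\lambda)\le(6+8s)\Big(\frac{n^s}m\Big)^{\theta}\qquad\text{if }m\ge n^s.\tag{6.4}$$

**Proof.** For $m\le n$, equation 6.3 follows from equation 6.1. This settles the case $s=1$. Now let $s\ge2$ and $n\le m\le n^s$. Since $s<2/\gamma^2$, section 5 applies. Put $d^*=\max\{d_1,d_2,d_3\}$ and $n_0=\max\{2r,n_2,m_3,m_4\}$, with $r$ as in theorem 1.

If $d<d^*$ or $\lambda\ge4(1+\gamma^2)^d$, use proposition 8. Otherwise, if $\lambda\ge\lambda_0$, use proposition 7. In the remaining case $d\ge d^*$ and $\lambda<\lambda_0\le\lambda_1$. Then use proposition 6 if $\lambda\le1.7^d/m$, and proposition 5 if not. This proves equation 6.3.

For equation 6.4, take $\lambda=(mn^s)^{-1/2}$. Propositions 3 and 4 and equation 2.1 give, for every $d$,

$$W(d,\lambda)\le4e^{-d\eta^2/4}+\lambda(1+4s)^dn^s+\frac{2^d}{\lambda m}\le4e^{-d\eta^2/4}+2(1+4s)^d\Big(\frac{n^s}m\Big)^{1/2}.$$

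Choose

$$d=1+\Big\lfloor\frac{\log(m/n^s)}{4\log(1+4s)}\Big\rfloor,\qquad\theta=\frac{\eta^2}{16\log(1+4s)}<\frac14.$$

The two terms are then at most $4(n^s/m)^\theta$ and $2(1+4s)(n^s/m)^{1/4}$, and equation 6.4 follows. ∎

For every fixed, sufficiently small accuracy, the sample size of the SVM thus has exact order $n^r$ without noise and $n^s$ with noise. We have $s>r$ whenever $\gamma<1$, and $s/r\to4$ as $\gamma\to0$. For example, when $\gamma=0.3$ the SVM needs order $n^6$ noiseless samples and order $n^{22}$ noisy ones, while majority vote on a partition needs order $n^6$ in both cases.

When $2/\gamma^2$ is an integer, the same proofs place the noisy exponent between $2/\gamma^2-1$ and $2/\gamma^2$, and we have not determined it. We do not claim that $\theta$ is sharp. In equation 6.3 the parameters may depend arbitrarily on $n$, $m$, $\gamma$, and $p$. The unfavorable distribution depends on the parameters, so the theorem does not cover choosing them from the data.
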